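# Learning in a Noisy Machine: When Recirculation Finds the Principal Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Recirculation trains a circular autoencoder by sending its output around the loop a second time, with no backward channel and no weight symmetry. Baldi and Sadowski proposed that it acts as random backpropagation and reaches critical points of the error, and they proved convergence for linear networks with a single input. We study networks that compress. Without noise the proposal fails. With noise in the last hidden layer, the same rule can reach the global optimum.

Our main results concern the averaged learning equations of linear networks with positive definite data covariance. With one hidden layer, the error converges to the optimum of principal component analysis from almost every initial condition, provided the noise variance times the ratio of top to hidden learning rates exceeds twice the largest data eigenvalue. The optimum is also reached with any number of equally wide hidden layers, all of them learning, from almost every point of any compact set of full-rank initial weights, provided the top layer learns fast enough. In both cases the hidden weights grow without bound. Given a spectral gap, the excess error decays polynomially in $t$ with one hidden layer, in $\log t$ with two, in $\log\log t$ with three, and so on. We trace the effect of noise to an exact identity: with an ideal decoder, recirculation in the code layer is gradient ascent on mutual information.

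## 1 Introduction

A deep synapse in a physical network can only learn from signals that reach it. In a circular autoencoder the output units coincide with the input units, so the forward connections can carry the reconstruction back to every layer. Baldi and Sadowski [1] predicted that this suffices for optimal learning. They classified the resulting recirculation rules, which go back to Hinton and McClelland [2], and interpreted them as adaptive forms of random backpropagation [3]. Their convergence theorems concern one-dimensional data. They leave open whether recirculation can decide what to keep when the data do not fit through the hidden layers.

There is a basic obstacle. Once a linear decoder has adapted to its encoder, the remaining error is exactly the part of the input that the encoder discards. This error cannot pass through the bottleneck, and learning stops, however poor the code is.

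We show that noise removes the obstacle, with no change to the learning rule. Let the last hidden layer have noise of variance $\sigma^2>0$, let the top layer learn $\gamma$ times as fast as the others, and let $\lambda_1$ be the largest eigenvalue of the positive definite data covariance. As in [1], we study the differential equations obtained by averaging the updates. There are two main results.

1. **One linear hidden layer (Theorem 5.2).** If $\gamma\sigma^2>2\lambda_1$, the error converges to the global optimum from almost every initial condition. The threshold involves neither the dimensions nor the spectral gaps. For arbitrary $\gamma,\sigma>0$, the conclusion holds for almost every initial condition with a sufficiently large encoder. The encoder grows like $\sqrt t$. After rescaling it becomes orthonormal, and the decoder becomes its transpose.

2. **Any number of linear hidden layers of equal width (Theorem 5.3).** For every compact set of full-rank initial weights and all sufficiently large $\gamma$, the optimum is reached from almost every point of the set. Given a spectral gap, two-sided bounds show that each additional layer replaces time by its logarithm in the rate of convergence.

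The mechanism differs from that of random backpropagation. The gradient of the error requires transposed weights. The gradient of the information carried by a noisy code is obtained by sending the error forward, which is the operation that a circular autoencoder provides.

Section 2 describes the model and earlier work. Section 3 treats the noise-free case. Section 4 proves the information identity and a weaker convergence result for deep non-linear networks, both with idealized decoders. Section 5 contains the main theorems. Their common asymptotic analysis is in the Appendix.

## 2 Circular Autoencoders and Recirculation

### 2.1 Noisy Circular Autoencoders

A circular autoencoder $\mathcal A^*[N_0,\dots,N_L]$ has $N_0=N_L=n$ visible units and $m=L-1$ hidden layers. The matrix $A_h$ connects layer $h-1$ to layer $h$. On cycle 0, an example $x$ travels around the loop and produces $\hat x$. On cycle 1, $\hat x$ travels around the loop. We write $O^h(0)$ and $O^h(1)$ for the outputs of layer $h$ on the two cycles. On each cycle a fresh vector $\sigma\xi$, with $\xi$ standard Gaussian, is added to the output of layer $m$.

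The error is $\mathcal E=\mathbb E|x-\hat x|^2$. We assume that $\Sigma=\mathbb E[xx^T]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. For $k<n$, a *principal subspace* is a span of orthonormal eigenvectors with eigenvalues $\lambda_1,\dots,\lambda_k$. No linear network with a layer of $k$ units has error below
$$\mathcal E_*=\lambda_{k+1}+\dots+\lambda_n,$$
the error of orthogonal projection onto a principal subspace [4].

Throughout, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, $\operatorname{sym}M=(M+M^T)/2$, and $s_{\min}$ is the $k$-th singular value. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Local Learning Rules

We use the plain output recirculation rule of [1, Equation 23], with a separate learning rate for the top layer:
$$\Delta A_h=\eta\,\big(O^h(0)-O^h(1)\big)\,O^{h-1}(0)^T\quad(h\le m),\qquad \Delta A_L=\gamma\eta\,(x-\hat x)\,O^m(0)^T. \tag{1}$$
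No unit needs to know the value of its noise.

Earlier work on recirculation covers three situations: (1) Hinton and McClelland [2] related their version of the rule to gradient descent for one hidden layer, assuming symmetric weights, linear visible units and high regression, and they reported that the weights tend to align; (2) Baldi and Sadowski [1] proved convergence for the linear architectures $\mathcal A^*[1,\dots,1]$ and $\mathcal A^*[1,N,1]$; and (3) stacks of circular autoencoders were studied experimentally in [5]. That recycling an optimally decoded output changes nothing was noted by Baldi and Lu [6].

Global convergence to a principal subspace is known for other Hebbian systems. Oja's subspace flow [7] uses tied weights. The closest result is by Lipshutz and Lipshutz [8], who treat a single layer with lateral connections, whose activities settle to equilibrium, at one particular ratio of learning rates. Our argument shares with theirs a division into an initial phase and a gradient-like phase, but the equations and Lyapunov functions are different. We know of no earlier global convergence theorem for recirculation through a bottleneck.

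### 2.3 The Linear Equations

Consider the linear architecture $\mathcal A^*[n,k,\dots,k,n]$ with $k<n$. Put $P_h=A_h\cdots A_1$, $P_0=I$ and $K=(I-P_L)\Sigma$. Averaging Equation 1 gives
$$\dot A_h=P_hKP_{h-1}^T\quad(h\le m),\qquad \dot A_L=\gamma\,(KP_m^T-\sigma^2A_L). \tag{2}$$
For $\sigma=0$ and $\gamma=1$ this is Equation 35 of [1]. Each hidden equation has the form $\dot A_h=A_h\cdot(\text{matrix})$, so ranks are preserved. We always assume that $A_1,\dots,A_m$ have rank $k$, which excludes a null set.

Let $\Gamma_h=P_hKP_h^T$. Since $A_1K$ is a $k\times k$ matrix times $A_1\Sigma$, we have
$$\dot A_1=\Gamma_1(A_1\Sigma A_1^T)^{-1}A_1\Sigma,\qquad \dot A_h=\Gamma_hA_h^{-T},\quad \Gamma_{h-1}=A_h^{-1}\Gamma_hA_h^{-T}\quad(2\le h\le m), \tag{3}$$
and therefore
$$\tfrac{d}{dt}(A_hA_h^T)=2\operatorname{sym}\Gamma_h\qquad(1\le h\le m). \tag{4}$$
All hidden layers are thus driven by the single matrix $\Gamma_m$.

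Define the whitened encoder $U=P_m\Sigma^{1/2}$ and decoder $V=\Sigma^{-1/2}A_L$. Let $G=UU^T$, let $g$ be the smallest eigenvalue of $G$, and let $\Pi=U^TG^{-1}U$ be the projection onto the row space of $U$. Set
$$V_*=U^T(\sigma^2I+G)^{-1},\qquad Q=V_*U,\qquad D=V-V_*.$$
Here $V_*$ is the best linear decoder, $D$ is the lag of the top layer behind it, and $0\preceq Q\preceq\Pi$. Substitution gives
$$\Gamma_m=\sigma^2G(\sigma^2I+G)^{-1}-UDG,\qquad \dot D=-\gamma D(\sigma^2I+G)-\dot V_*, \tag{5}$$
$$\dot V_*=(I-Q)\dot U^T(\sigma^2I+G)^{-1}-V_*\dot UV_*. \tag{6}$$
If $\dot U=UX$, Equation 6 becomes $\dot V_*=(I-Q)X^TV_*-QXV_*$, so that
$$|\dot V_*|\le2\|V_*\|\,|X|. \tag{7}$$

We will use the following standard consequence of the Łojasiewicz inequality. See [9, Theorem 2.2], whose proof is local and applies on manifolds.

**Lemma 2.1** *Let $\Psi$ be a real analytic function on an analytic Riemannian manifold. Let $y(t)$, $t\ge t_0$, be a $C^1$ curve in a compact set, with $\frac{d}{dt}\Psi(y)\le-c|\nabla\Psi(y)|^2$ and $|\dot y|\le C|\nabla\Psi(y)|$. Then $y(t)$ converges to a critical point of $\Psi$.*

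## 3 Circular Autoencoder: Analysis of Noise-Free Recirculation

When $\sigma=0$, Equation 5 shows that $D=0$ implies $\Gamma_m=0$. Every encoder, paired with its best decoder, is then an equilibrium. These equilibria attract open sets of initial conditions.

**Proposition 3.1** *Let $L=2$ and $\sigma=0$. Suppose that*
$$\gamma g(0)\ge16\lambda_1\qquad\text{and}\qquad \kappa:=\frac{4\lambda_1|D(0)|}{\gamma\sqrt{g(0)}}<\log2.$$
*Then the weights converge, and $U(\infty)=U(0)T$ for a matrix $T$ with $\|T-I\|\le e^\kappa-1$.*

*Proof.* Here $\dot U=UX$ with $X=-DU\Sigma$. Also $\|V_*\|=g^{-1/2}$ and $|D|\le g^{-1/2}|DU|$. As long as $g\ge g(0)/4$, Equations 5 and 7 give
$$\tfrac12\tfrac{d}{dt}|D|^2\le-\Big(\gamma-\frac{2\lambda_1}{g}\Big)|DU|^2\le-\frac{\gamma\sqrt{g(0)}}4\,|D|\,|DU|.$$
Hence $D$ decays exponentially and $\int|X|\,dt\le\kappa$. Write $U(t)=U(0)T(t)$ with $\dot T=TX$ and $T(0)=I$. Then $\|T^{-1}\|\le e^\kappa<2$, so $g$ never falls to $g(0)/4$. Since $X$ is integrable, $T$ converges and $\|T-I\|\le e^\kappa-1$. ∎

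The number $\kappa$ tends to zero as $\gamma$ grows or as the initial encoder is scaled up. In either limit the network keeps its initial subspace. At a critical point of $\mathcal E$ with a full-rank encoder, on the other hand, the row space of the encoder is invariant under $\Sigma$ [4]. Unless $\Sigma$ is scalar, convergence to critical points therefore fails on an open set, for every $\gamma$. We will see that noisy recirculation succeeds in these same two regimes.

## 4 Circular Autoencoder: Analysis of Noisy Recirculation

### 4.1 Recirculation and Mutual Information

Suppose that some layer carries the code $z=\varphi_\theta(x)+\sigma\xi$, with $\sigma>0$, and regard the rest of the loop as a decoder of unrestricted form. Let $\mathcal I$ be the mutual information between $x$ and $z$. Maximizing $\mathcal I$ is Linsker's Infomax principle, for which he gave local rules using lateral connections [10]. The gradient formula in the next proof is due to Palomar and Verdú [11] for linear channels. Our observation is that recirculation computes it.

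**Theorem 4.1** *Let $x$ have any distribution with bounded support.*

*(i) Let $\varphi(x)=Wx$, where $W=A_m\cdots A_1$ consists of linear layers of any widths, and let the decoder return $\hat x=\mathbb E[x\mid z]$. Under the averaged rule of Equation 1,*
$$\dot W=\sigma^2(\nabla_W\mathcal I)\sum_{h=0}^{m-1}P_h^TP_h .$$
*For $m=1$ this is gradient ascent on $\mathcal I$. For every $m$, $\dot{\mathcal I}\ge\sigma^2|\nabla_W\mathcal I|^2$.*

*(ii) Let $\varphi(x)=f(B\psi(x))$, where $f$ is a $C^1$ transfer function and $\psi$ is any continuous map computed by earlier layers. Let the decoder return a sample from the law of $x$ given $z$. Then the rule of Equation 1 for $B$, with each postsynaptic term multiplied by that unit's derivative $f'$ on cycle 0, has mean $\eta\sigma^2\nabla_B\mathcal I$.*

*Proof.* Let $p_\theta$ be the density of $z$. Up to a constant, $\mathcal I=-\mathbb E\log p_\theta(\varphi_\theta(x)+\sigma\xi)$. Differentiating the Gaussian mixture gives
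$$\sigma^2\nabla_z\log p_\theta(z)=\mathbb E[\varphi_\theta(x)\mid z]-z.$$
Both $\nabla_z\log p_\theta$ and $\partial_\theta\log p_\theta$ are $O(1+|z|)$, locally uniformly in $\theta$, so we may differentiate under the expectation. The score $\partial_\theta\log p_\theta$ has mean zero. Hence
$$\sigma^2\nabla_\theta\mathcal I=\mathbb E\Big[(\partial_\theta\varphi_\theta(x))^T\big(z-\mathbb E[\varphi_\theta(x)\mid z]\big)\Big].$$
In both cases the code on cycle 1 has conditional mean $\mathbb E[\varphi_\theta(x)\mid z]$ given $(x,z)$. This proves (ii).

In case (i) the formula reads $\sigma^2\nabla_W\mathcal I=WR$, with $R=\mathbb E[(x-\hat x)x^T]$. The averaged rule is $\dot A_h=P_hRP_{h-1}^T$, and the product rule gives the expression for $\dot W$. The inequality follows from $\sum_hP_h^TP_h\succeq I$. ∎

### 4.2 The Deep Non-Linear Case with Gaussian Data

For Gaussian data, a linear readout is enough to make the first layer improve steadily, whatever the intermediate layers do. Let the first hidden layer have $k<n$ units and weights $A_1$ of rank $k$. We measure it by
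$$\mathcal R=\mathbb E\big|x-\mathbb E[x\mid A_1x]\big|^2,$$
the least error that any subsequent network could achieve. We apply Equation 1 to the total inputs of these units, before their transfer functions. The averaged rule is then $\dot A_1=A_1\mathbb E[(x-\hat x)x^T]$.

**Theorem 4.2** *Let $x$ be centered Gaussian, and let the network have any depth and any continuous transfer functions. Suppose that the last hidden layer has outputs in $[-1,1]$ before noise of variance $\sigma^2>0$ is added, and that the top layer is linear and held at its least-squares optimum. Let $A_1$ follow the rule above, and let the other weights be arbitrary continuous functions of $t\ge0$.*

*Then $\mathcal R$ is non-increasing, and the row space of $A_1$ converges to an invariant subspace of $\Sigma$. The limit is principal if $\mathcal R(0)<\mathcal E_*+\lambda_k-\lambda_{k+1}$.*

*Proof.* In this proof, let $U=A_1\Sigma^{1/2}$, with row-space projection $\Pi$, and let $w=\Sigma^{-1/2}x$. Then $\mathcal R=\operatorname{tr}\Sigma(I-\Pi)$.

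Let $y$ be the output of the last hidden layer before the noise. Put $\Xi=\mathbb E[yw^T]$ and $H=\mathbb E[yy^T]$. Since $y$ is independent of $(I-\Pi)w$, we have $\Xi=\Xi\Pi$. Also $\Xi\Xi^T\preceq H\preceq N_mI$, so $H+\sigma^2I\succeq(1+\sigma^2/N_m)\,\Xi\Xi^T$. The least-squares formula gives $\dot U=UY\Sigma$, where
$$Y=\Pi-\Xi^T(H+\sigma^2I)^{-1}\Xi,\qquad c\,\Pi\preceq Y\preceq\Pi,\qquad c=\frac{\sigma^2}{N_m+\sigma^2}.$$
With $F=\Pi\Sigma(I-\Pi)$, it follows that $\dot\Pi=YF+F^TY$ and
$$\dot{\mathcal R}=-2\operatorname{tr}(YFF^T)\le-2c|F|^2.$$
The gradient of $\mathcal R$ on the manifold of rank-$k$ orthogonal projections is $-(F+F^T)$. By Lemma 2.1, $\Pi$ converges to a projection with $F=0$. Its range is invariant, so it is also the limit of the row space of $A_1$. Every non-principal invariant subspace has $\mathcal R\ge\mathcal E_*+\lambda_k-\lambda_{k+1}$. ∎

## 5 Noisy Recirculation: the Linear Case

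We return to Equation 2 with $\sigma>0$. The decoder is no longer idealized, and every layer learns at a finite constant rate.

### 5.1 Captured Solutions

Replacing $A_m$ by $A_m/\sigma$ and $A_L$ by $\sigma A_L$ preserves the error and turns Equation 2 into the same system with noise variance 1 and top learning rate
$$\mu=\gamma\sigma^2.$$
We use these units in Proposition 5.1 and in all remaining proofs. Equation 5 becomes
$$\Gamma_m=I-(I+G)^{-1}-UDG,\qquad \dot D=-\mu D(I+G)-\dot V_*. \tag{8}$$
If the lag $D$ is small, the encoder grows by Equation 4. A larger encoder in turn makes the lag decay faster. We call a solution *captured* if it exists for all $t\ge0$ and satisfies
$$\Gamma_m\to I,\qquad |D|=o(t^{-9/4}).$$
Each layer of a captured solution runs on its own clock. For large $t$, define
$$\tau_m=2t,\qquad \tau_{h-1}=\log\tau_h\quad(2\le h\le m).$$

**Proposition 5.1** *Fix $\mu>0$. Outside a null set of initial conditions, every captured solution has the following properties.*

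1. *For $h\le m$, $A_h/\sqrt{\tau_h}$ converges to a matrix with orthonormal rows. The rows of the product $W$ of these limits span a principal subspace, and $\sqrt{\tau_1\cdots\tau_m}\,A_L\to W^T$.*
2. *$\mathcal E\to\mathcal E_*$.*
3. *If $\lambda_k>\lambda_{k+1}$, then*
$$\tau_1^{-(1-\lambda_{k+1}/\lambda_1)-o(1)}\le\mathcal E-\mathcal E_*\le\tau_1^{-(1-\lambda_{k+1}/\lambda_k)+o(1)}. \tag{9}$$

The proof is in the Appendix. It remains to show that solutions are captured.

### 5.2 The Linear $\mathcal A^*[n,k,n]$ Case

**Theorem 5.2** *Consider Equation 2 with $L=2$ and $\sigma>0$.*

*(a) Suppose that $\gamma\sigma^2>2\lambda_1$. For almost every initial condition, the solution exists for all time and*
$$\mathcal E\to\mathcal E_*,\qquad \frac{A_1}{\sigma\sqrt{2t}}\to W,\qquad \sigma\sqrt{2t}\,A_2\to W^T,$$
*where the rows of $W$ form an orthonormal basis of a principal subspace. If $\lambda_k>\lambda_{k+1}$, Equation 9 holds with $\tau_1=2t$.*

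*(b) Let $\gamma,\sigma>0$ be arbitrary. For every $R$ there is an $R'$ such that the same conclusions hold for almost every initial condition with $|A_2(0)|\le R$ and $s_{\min}(A_1(0))\ge R'$.*

*Proof.* By Proposition 5.1, it suffices to show that all the full-rank solutions in question are captured.

**A Lyapunov function.** Let $Y=\Pi-Q$. Its non-zero eigenvalues are those of $(I+G)^{-1}$. The encoder equation is
$$\dot U=U(I-VU)\Sigma=UX,\qquad X=(Y-DU)\Sigma.$$
Set $p=|Y\Sigma^{1/2}|$ and $q=|D(I+G)^{1/2}|$. Then
$$\frac{\sqrt{\lambda_n}}{1+g}\le p\le\frac{\sqrt{k\lambda_1}}{1+g},\qquad |DU|\le q,\qquad |D|\le\frac q{\sqrt{1+g}},\qquad |X|\le\sqrt{\lambda_1}\,p+\lambda_1q. \tag{10}$$
The function $\Phi=\frac12\log\det(I+G^{-1})$ is positive, and it is small exactly when $g$ is large. Its derivative is
$$\dot\Phi=\operatorname{tr}(QX)-\operatorname{tr}(\Pi X)=-p^2+\operatorname{tr}(YDU\Sigma)\le-p^2+\sqrt{\lambda_1}\,pq. \tag{11}$$
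The singular values of $V_*$ are $\sqrt{g_i}/(1+g_i)$, where the $g_i$ are the eigenvalues of $G$. Hence $\|V_*\|\le\min\{\frac12,(1+g)^{-1/2}\}$. Equations 7, 8 and 10 now give
$$\frac1{2\mu}\frac d{dt}|D|^2\le-q^2+\frac{q\,(\sqrt{\lambda_1}\,p+\lambda_1q)}{\Theta(g)},\qquad \Theta(g)=\mu\max\Big\{1,\frac{1+g}2\Big\}. \tag{12}$$
Fix a constant $\theta>2\lambda_1$ and define
$$\mathcal L=\Phi+\frac\theta{2\mu}|D|^2.$$
Wherever $\Theta(g)\ge\theta$, Equations 11 and 12 combine to give
$$\dot{\mathcal L}\le-\big(p-\sqrt{\lambda_1}\,q\big)^2-(\theta-2\lambda_1)q^2\le-c_1(p^2+q^2) \tag{13}$$
for some $c_1>0$. While this holds, $D$ is bounded and $\int|X|^2dt\le C\mathcal L(0)$. In particular, the solution cannot blow up in finite time.

**Equation 13 holds at all times.** In case (a), take $\theta=\mu$. Then $\Theta(g)\ge\theta$ everywhere.

In case (b), take $\theta=3\lambda_1$ and choose $g_0\ge1$ with $\Theta(g_0)\ge\theta$. The set
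$$\mathcal T=\{\mathcal L<\tfrac12\log(1+1/g_0)\}$$
lies in $\{g>g_0\}$, so it is forward invariant. By Equation 10 it contains $\{p^2+q^2\le\varepsilon\}$ for some $\varepsilon>0$. If $g(0)\ge g_0$ and the initial decoder is bounded as in (b), then $\mathcal L(0)\le\mathcal L_0$, with $\mathcal L_0$ independent of the encoder.

Put $T=\mathcal L_0/(c_1\varepsilon)$. On $[0,T]$, and as long as $g\ge g_0$, the Cauchy–Schwarz inequality gives
$$g(t)\ge g(0)\,e^{-2\int_0^t|X|}\ge g(0)\,e^{-2\sqrt{C\mathcal L_0T}}.$$
If $R'$ is large, it follows that $g>g_0$ throughout $[0,T]$. Equation 13 then forces $p^2+q^2\le\varepsilon$ at some time in $[0,T]$, so the solution enters $\mathcal T$.

**Capture.** Since $\mathcal L\le\mathcal L(0)$, the quantity $g$ is bounded away from zero and $D$ is bounded. Equation 10 gives $\Phi\le k/(2g)\le Cp$ and $|D|^2\le Cq$. Therefore $\dot{\mathcal L}\le-c\mathcal L^2$ and $\mathcal L=O(1/t)$. For large $t$ we obtain $g\ge ct$ and $p\le C/t$, and Equation 12 yields
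$$\frac1{2\mu}\frac d{dt}|D|^2\le-\frac{q^2}2+Ct^{-4}\le-ct|D|^2+Ct^{-4}.$$
Comparison with a large multiple of $t^{-5}$ shows that $|D|=O(t^{-5/2})$.

Integrating the first inequality gives $\int_t^\infty q^2=O(t^{-3})$. By Cauchy–Schwarz on dyadic intervals, $q$ is integrable. Since $UY=V_*^T$,
$$\tfrac d{dt}|U|\le Ct^{-1/2}+\lambda_1q\,|U|,$$
and Gronwall's inequality gives $|U|=O(\sqrt t)$. By Equation 8, $\Gamma_m=I+O(1/t)$. The solution is captured. ∎

Weight symmetry, which is a hypothesis in [2], emerges here as a conclusion, up to a scalar gain. The orthonormality of $W$ also allows stacking, as in [5]. Train a sequence of autoencoders of decreasing widths, each on the limiting normalized code $Wx$ of the previous one. That code has eigenvalues $\lambda_1,\dots,\lambda_k$, so part (a) applies at every stage with the same threshold. For almost every choice of initial weights, the composite encoder spans a principal subspace of the original data.

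### 5.3 The Linear $\mathcal A^*[n,k,\dots,k,n]$ Case

With two or more hidden layers, no connection has a reciprocal partner. Recirculation still reaches the optimum, but much more slowly.

**Theorem 5.3** *Consider Equation 2 with any $L\ge2$ and $\sigma>0$. Let $\mathcal K$ be a compact set of initial conditions on which $A_1,\dots,A_m$ have rank $k$. There is a $\gamma_0$ such that, for each $\gamma\ge\gamma_0$ and almost every initial condition in $\mathcal K$, the solution exists for all time and $\mathcal E\to\mathcal E_*$. Each hidden matrix, after scalar rescaling, converges to a matrix with orthonormal rows. If $\lambda_k>\lambda_{k+1}$, Equation 9 holds with*
$$\tau_1=\underbrace{\log\cdots\log}_{L-2}\,(2t).$$

*Proof.* We show that every solution starting in $\mathcal K$ is captured when $\mu$ is large. The constants below do not depend on $\mu$ or on the point of $\mathcal K$. Derivatives of $|D|$ are upper right derivatives.

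**The initial transient.** Choose a compact neighborhood $\mathcal K'$ of the initial hidden weights that consists of full-rank matrices. While the hidden weights lie in $\mathcal K'$ and $|D|\le|D(0)|+1$, their velocities and $\dot V_*$ are bounded. Hence $\frac d{dt}|D|\le-\mu|D|+C$. For large $\mu$ both conditions persist until time $\mu^{-1/2}$, at which point $|D|\le C/\mu$. Capture is unaffected by a shift of time, so we restart the clock there.

**A bootstrap.** Let $g_0>0$ be the minimum of $\lambda_n\prod_{h\le m}s_{\min}(A_h)^2$ over $\mathcal K'$, and put $2c_0=g_0/(1+g_0)$. By Equation 8, for large $\mu$ the inequalities
$$\operatorname{sym}\Gamma_m\succ c_0I,\qquad\|\Gamma_m\|<2 \tag{14}$$
hold at $t=0$. Consider the maximal interval on which the solution exists and they remain true.

On this interval every $\operatorname{sym}\Gamma_h$ is positive definite, by Equation 3. By Equation 4, every $A_hA_h^T$ is increasing. Thus $g\ge g_0$, and the inverses of $A_2,\dots,A_m$ are bounded. Equation 4 also gives
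$$c(1+t)I\preceq A_mA_m^T\preceq C(1+t)I.$$
For $h<m$ it follows that $\|\Gamma_h\|\le C/(1+t)$, and then $\|A_h\|^2\le C\log(2+t)$. Equation 3 gives $|\dot A_h|\le C\|\Gamma_h\|/s_{\min}(A_h)$. Bounding powers of $\log(2+t)$ by $C(1+t)^{1/10}$, we obtain
$$g\ge c(1+t),\qquad\|U\|\le C(1+t)^{3/5},\qquad|\dot U|\le C(1+t)^{-2/5}.$$
Equation 6 gives $|\dot V_*|\le2|\dot U|/(1+g)$. Therefore
$$\tfrac d{dt}|D|\le-c\mu(1+t)|D|+C(1+t)^{-7/5}.$$
For large $\mu$, a fixed large multiple of $\mu^{-1}(1+t)^{-12/5}$ is a supersolution that dominates $|D(0)|$. Consequently
$$|D|\le C\mu^{-1}(1+t)^{-12/5},\qquad\|UDG\|\le C\mu^{-1}(1+t)^{-3/5}.$$
Take $\mu$ large enough that the last bound is below $c_0/2$. Equation 8 then gives $\operatorname{sym}\Gamma_m\succeq\frac32c_0I$ and $\|\Gamma_m\|\le\frac54$. So Equation 14 holds with a uniform margin, and the weights are bounded on bounded intervals. The maximal interval is therefore $[0,\infty)$. The same bounds show that $\Gamma_m\to I$ and $|D|=o(t^{-9/4})$, and Proposition 5.1 applies. ∎

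## 6 Conclusion

The prediction of [1] was that the forward channel of a circular autoencoder can support optimal learning. For the compressive linear networks studied here, the original rule does not achieve this in general without noise. With noise, it does so under the conditions of Theorems 5.2 and 5.3. The reason is visible in Equation 5: when the decoder has caught up, the only signal left for the encoder is the term produced by the noise. Theorem 4.1 interprets such a signal as a gradient of information. Depth has a severe cost, because each hidden layer runs on the logarithm of the clock of the layer above it.

The results have several limits. They concern averaged equations rather than individual stochastic updates, and the optimum is approached through unbounded growth of the signal relative to the noise. Theorem 5.3 places the noise in the last hidden layer only, and it does not cover layers wider than the bottleneck. The non-linear results assume an idealized decoder and do not give global optimality in general. We also do not know whether Theorem 5.2(a) remains true for every $\gamma\sigma^2>0$.

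## Appendix A. Proof of Proposition 5.1

### A1. Rescaled Equations

Put $a_h=A_h/\sqrt{\tau_h}$ and $\hat\Gamma_h=\tau_{h+1}\cdots\tau_m\Gamma_h$, with $\hat\Gamma_m=\Gamma_m$. Since $\dot\tau_h=2/(\tau_{h+1}\cdots\tau_m)$, Equations 3 and 4 give
$$\frac{d(A_hA_h^T)}{d\tau_h}=\operatorname{sym}\hat\Gamma_h,\qquad\hat\Gamma_{h-1}=a_h^{-1}\hat\Gamma_ha_h^{-T}\quad(h\ge2). \tag{15}$$
If $\hat\Gamma_h\to I$, then $a_ha_h^T\to I$, and for $h\ge2$ also $\hat\Gamma_{h-1}\to I$. By downward induction, a captured solution has $a_ha_h^T\to I$ for every $h\le m$.

Let $\pi=\tau_1\cdots\tau_m$ and $u=a_m\cdots a_1\Sigma^{1/2}$. Then $U=\sqrt\pi\,u$ and $\tau_m\le\pi=\tau_m^{1+o(1)}$. We use the time $s=\frac12\log\tau_1$, which satisfies $ds/dt=1/\pi$, and we put $\rho=\tau_1^{-1/6}=e^{-s/3}$. Define
$$Z_h=\sqrt{\tau_h}\,(a_ha_h^T-I)\quad(2\le h\le m),\qquad Z_L=\tau_m^{9/4}D.$$
We regard $y=(a_1,\dots,a_m,Z_2,\dots,Z_L)$ as independent variables on the open set where every $a_h$ has rank $k$. The notation $\mathcal O(\omega)$ means a function of $(s,y)$, the same for all solutions, such that both it and its derivative in $y$ are bounded by $C\omega(s)$ on each compact set, for large $s$.

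Equations 8 and 15 express the $\hat\Gamma_h$ as functions of $(s,y)$:
$$\hat\Gamma_m=I-(I+\pi uu^T)^{-1}-\pi^{3/2}\tau_m^{-9/4}\,uZ_Luu^T,$$
$$\hat\Gamma_{h-1}=I+a_h^{-1}\big(\hat\Gamma_h-I-\tau_h^{-1/2}Z_h\big)a_h^{-T}.$$
Since $\tau_h=e^{\tau_{h-1}}$, downward induction gives
$$\hat\Gamma_h=I+\mathcal O(\tau_h^{-2/3}). \tag{16}$$
Among the $Z$ variables, $\hat\Gamma_h$ involves only $Z_{h+1},\dots,Z_L$.

For a captured solution, $Z_L\to0$ by definition. If $Z_{h+1},\dots,Z_L$ are bounded, Equations 15 and 16 give $A_hA_h^T=\tau_hI+O(\tau_h^{1/3})$, so $Z_h\to0$. Hence all the $Z_h$ tend to zero, and $y$ stays in a compact set.

We now write the equations for $y$. Let
$$J(a)=\tfrac12\log\det(a\Sigma a^T)-\tfrac12|a|^2,\qquad\nabla J(a)=(a\Sigma a^T)^{-1}a\Sigma-a.$$
This is the information criterion of Miao and Hua [12], who also determined its critical points. We rederive what we need below. With $r_h=d\log\tau_h/ds=2\tau_1\cdots\tau_{h-1}$, Equations 3, 15 and 16 give
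$$\frac{da_1}{ds}=\hat\Gamma_1(a_1\Sigma a_1^T)^{-1}a_1\Sigma-a_1=\nabla J(a_1)+\mathcal O(\rho), \tag{17}$$
and, for $2\le h\le m$,
$$\frac{da_h}{ds}=\frac{r_h}2\big(\hat\Gamma_h-I-\tau_h^{-1/2}Z_h\big)a_h^{-T}=\mathcal O(\rho), \tag{18}$$
$$\frac{dZ_h}{ds}=r_h\Big(-\tfrac12Z_h+\sqrt{\tau_h}\,(\operatorname{sym}\hat\Gamma_h-I)\Big).$$
Equation 18 uses $r_h\le2(\log\tau_h)^m$.

For the top layer, $V_*=\pi^{-1/2}u^T(\pi^{-1}I+uu^T)^{-1}$. Since $\dot\pi/\pi\le m/t$ and $\dot u=\mathcal O(1/\pi)$, we have $\dot V_*=\mathcal O(\tau_m^{-3/2})$. Equation 8 then gives
$$\dot Z_L=-\mu Z_L(I+\pi uu^T)+\frac9{4t}Z_L-\tau_m^{9/4}\dot V_*=\pi\big(-\mu Z_Luu^T+\mathcal O(\tau_m^{-1/4})\big).$$
Put $M_h=I/2$ for $h\le m$, $M_L=\mu uu^T$ and $r_L=\pi^2$. All the $Z$ equations then have the form
$$\frac{dZ_h}{ds}=r_h\big(-Z_hM_h+\mathcal O(\rho)\big),\qquad r_h>0,\quad M_h\succ0\qquad(2\le h\le L). \tag{19}$$

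### A2. Convergence

By Equation 18, $a_2,\dots,a_m$ converge. Let $\varrho=Ce^{-s/3}$ bound the remainder in Equation 17, and set $\Psi(a_1,\varrho)=-J(a_1)+\frac32\varrho^2$. Then
$$\frac{d\Psi}{ds}\le-|\nabla J|^2+\varrho|\nabla J|-\varrho^2\le-\tfrac12\big(|\nabla J|^2+\varrho^2\big).$$
The curve $(a_1,\varrho)$ has speed at most $|\nabla J|+2\varrho$. By Lemma 2.1, $a_1$ converges to a critical point $a$ of $J$.

The equation $\nabla J(a)=0$ implies $aa^T=I$ and $a\Sigma=(a\Sigma a^T)a$. The rows of $a$ are therefore an orthonormal basis of an invariant subspace. Suppose that this subspace is not principal. Then there are unit eigenvectors $v$ in it and $v'$ orthogonal to it, with eigenvalues $\lambda<\lambda'$. Direct calculation gives
$$J\big(a+\varepsilon\,av\,v'^T\big)=J(a)+\tfrac12\log\Big(1+\varepsilon^2\frac{\lambda'}\lambda\Big)-\frac{\varepsilon^2}2.$$
Hence the Hessian of $J$ at $a$ has a positive eigenvalue.

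### A3. Non-Principal Limits Arise from a Null Set

The system is non-autonomous and has unbounded rates, so we give the cone argument of stable manifold theory [13] directly.

Let $y_*$ be a point at which all the $Z_h$ vanish and $a_1$ is a non-principal critical point. Let $\mathcal H$ be the Hessian of $J$ there, extended by zero to the variables $a_2,\dots,a_m$. Let $E^+$ be the sum of its positive eigenspaces, and let $\alpha$ be its least positive eigenvalue.

For two solutions, let $\beta$ be the difference of their $a$ variables, split orthogonally as $\beta^++\beta^0$ with $\beta^+\in E^+$. Let $\zeta_h$ be the difference of their $Z_h$, and put
$$d=\max\{|\beta^+|,|\beta^0|,|\zeta_2|,\dots,|\zeta_L|\}.$$
Fix $c>0$ with $M_h\succeq cI$ near $y_*$. Apply the mean value theorem to Equations 17–19 on a small closed ball $\mathcal N$ around $y_*$. If both solutions lie in $\mathcal N$ and $s$ is large, then
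$$\Big|\frac{d\beta}{ds}-\mathcal H\beta\Big|\le\frac\alpha4\,d,\qquad\Big|\frac1{r_h}\frac{d\zeta_h}{ds}+\zeta_hM_h\Big|\le\frac c2\,d. \tag{20}$$
In the second inequality $M_h$ is evaluated on the first solution. The difference between the two values of $M_h$ appears multiplied by a $Z_h$, which is small on $\mathcal N$.

Suppose that both solutions stay in $\mathcal N$ from a large time $s_0$ onward, and that at $s_0$ they differ only by a non-zero vector of $E^+$. As long as $d=|\beta^+|$, Equation 20 gives $\frac{d}{ds}|\beta^+|\ge\frac34\alpha|\beta^+|$. No other component can catch up with $|\beta^+|$. Indeed, at a first time of equality we would have $\frac d{ds}|\beta^0|\le\frac14\alpha|\beta^+|$ or $\frac d{ds}|\zeta_h|<0$, and either contradicts that this is a first time of equality. So $|\beta^+|$ grows exponentially forever, which is impossible in $\mathcal N$.

At time $s_0$, the variables $(a_1,\dots,a_m,Z_L)$ are smooth coordinates on the full-rank weights. Translations along $E^+$ change only $a_1$, so they leave $Z_2,\dots,Z_m$ unchanged. The set of states whose solutions remain in $\mathcal N$ is closed, and we have shown that it meets each translate of $E^+$ in at most one point. By Fubini's theorem it is null. Its preimage at $t=0$ is null as well, because the flow is a diffeomorphism onto its image.

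The interiors of countably many balls $\mathcal N$ cover all the points $y_*$, and $s_0$ can be restricted to integers. The captured solutions with non-principal limits therefore start in a null set.

### A4. The Decoder and the Error

Suppose now that the limit of $a_1$ is principal, and let $W=\lim a_m\cdots a_1$. Its rows are an orthonormal basis of the same subspace. Since $\sqrt\pi D\to0$,
$$\sqrt\pi\,A_L\to\Sigma W^T(W\Sigma W^T)^{-1}=W^T.$$
This proves part 1.

Completing the square in $V$ gives
$$\mathcal E=\operatorname{tr}\Sigma(I-\Pi)+\operatorname{tr}\Sigma(\Pi-Q)+\operatorname{tr}\big(\Sigma D(I+G)D^T\big). \tag{21}$$
The last two terms are non-negative and $O(1/t)$. Since $\Pi\to W^TW$, part 2 follows.

For part 3, let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Sigma$. Put $\Pi_j=v_j^T\Pi v_j$ and
$$\omega=\sum_{j>k}\Pi_j=\sum_{j\le k}(1-\Pi_j).$$
Then
$$\operatorname{tr}\Sigma(I-\Pi)-\mathcal E_*=\sum_{j\le k}\lambda_j(1-\Pi_j)-\sum_{j>k}\lambda_j\Pi_j$$
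lies between $(\lambda_k-\lambda_{k+1})\omega$ and $\lambda_1\omega$. With $b_j=a_1v_j$, we have $\Pi_j=\lambda_jb_j^T(a_1\Sigma a_1^T)^{-1}b_j$, which is comparable to $|b_j|^2$. By Equation 17,
$$\frac{db_j}{ds}=\big(\lambda_j\hat\Gamma_1(a_1\Sigma a_1^T)^{-1}-I\big)b_j.$$
The coefficient matrix converges to a symmetric matrix with eigenvalues $\lambda_j/\lambda_i-1$, $i\le k$. Since $\tau_1=e^{2s}$, either $b_j$ vanishes identically or
$$\tau_1^{-(1-\lambda_j/\lambda_1)-o(1)}\le|b_j|^2\le\tau_1^{-(1-\lambda_j/\lambda_k)+o(1)}.$$
By Equation 3, $A_1v_{k+1}$ satisfies a homogeneous linear equation. Thus $b_{k+1}$ vanishes only for the null set of initial conditions with $A_1(0)v_{k+1}=0$. Summing over $j>k$ and using Equation 21 proves Equation 9. ∎
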